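\documentclass{siamart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{example}{Example}

\title{Composite Difference-Max Programs: Sample-Size-Free Complexity and Convergence for Arbitrary Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a piecewise smooth statistical model to $N$ observations leads to a composite difference-max program. The majorization-minimization (MM) algorithm of Cui, Pang and Sen converges subsequentially to directional stationary points of this program. With $K$ pairs of pieces per observation, however, it may solve $K^N$ convex subproblems in a single iteration. We give a randomized MM algorithm that solves at most two per iteration and has the same stationarity property almost surely. If the majorants are $L$-Lipschitz, it reduces the stationarity gap to $\delta$ within $K^{O(1+L^2/(c\delta))}\Delta/\delta$ expected subproblems, where $c$ is the proximal parameter and $\Delta$ is the initial optimality gap. This bound depends on neither the sample size nor the dimension, and a similar one holds for least squares. If only a fraction $\tau$ of the observations are near a kink, the exponent falls to the order $\min\{\tau N,\,1+\tau^2L^2/(c\delta)\}$. We prove that this order is optimal for methods that work by solving convex programs. For piecewise affine models we also prove that the iterates, of the new algorithm and of the original ones, have finite length for every convex loss that has a minimizer. No boundedness, differentiability or Kurdyka-{\L}ojasiewicz assumption is needed.
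\end{abstract}

\section{Introduction}

Piecewise affine regression and shallow rectifier networks share one structure. The prediction at each data point is a difference of two pointwise maxima, a univariate convex loss is applied to it, and a difference-of-convex (dc) regularizer is added to the average loss. Cui, Pang and Sen \cite{CPS} proposed a majorization-minimization (MM) algorithm for such programs, extending the $\varepsilon$-active-set technique of Pang, Razaviyayn and Alvarado \cite{PRA}. Their main result says that if the objective is bounded below, then every accumulation point of the iterates is d(irectional)-stationary.

This guarantee has a cost that becomes visible when there are many summands. A convex majorant is specified by choosing nearly active pieces for \emph{every} observation, and the algorithm minimizes all of these majorants. Their number is exponential in the number of observations near a kink. The randomized variant in \cite{CPS} minimizes one majorant per iteration, but with uniform sampling it can wait exponentially long for a useful one (Example~\ref{ex}).

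Several recent methods address the cost of reaching d-stationarity. Feng and Yuan \cite{FY} linearize at a randomly perturbed point, and Le Thi, Huynh and Pham Dinh \cite{LHP} sample pieces within a general dc framework. Their d-stationarity guarantees concern accumulation points. Greenstein and Hallak \cite{GH} add a random direction step to an arbitrary method. They retain that method's rate for its own, weaker, residual, while their bound for the random step itself is exponential in the dimension. Niu \cite{Niu} bounds a d-stationarity residual when the convex part is smooth, but for sums of maxima his guarantee requires screening the product of the active sets. We know of no earlier bound for the program of \cite{CPS} that is free of both the sample size and the dimension.

A second issue is the convergence of the whole sequence. In \cite{CPS} this requires either an isolated accumulation point, or a combination of bounded iterates, singleton index sets, Lipschitz gradients and the Kurdyka-{\L}ojasiewicz (KL) property. Later results for related algorithms rely on KL or error bound assumptions \cite{DT,LZS,PP}, or are local \cite{DaoTam}. For unregularized piecewise affine regression, even the existence of an accumulation point does not follow from \cite{CPS}. Adding one affine function to all pieces leaves that model unchanged, so its level sets are unbounded.

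We make three contributions. (a) We choose the majorant by means of a \emph{pilot program}, in which the pieces of a few sampled observations are guessed. This preserves the conclusion of \cite{CPS} almost surely and gives a subproblem count independent of the sample size and the dimension (Proposition~\ref{pr:main}). (b) For piecewise affine models, we prove convergence of the whole sequence without any of the above assumptions (Proposition~\ref{pr:seq}). (c) We show by an unconditional oracle lower bound that the exponent in (a) has the optimal order (Proposition~\ref{pr:lower}).

Guessing labels on a small sample and extending them to the remaining data is the exhaustive sampling idea of \cite{AKK,IKI}. Dimension-free exponents of a similar form occur in the training of two-layer rectifier networks \cite{GKMR}. Other borrowed techniques are credited where they are used.

\section{The Composite Difference-Max Program and Its Majorants}

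Let $\Theta\subseteq\R^m$ be nonempty, closed and convex. We consider
\begin{equation}\label{eq:P}
\operatornamewithlimits{minimize}_{\theta\in\Theta}\quad
f(\theta)\triangleq\frac1N\sum_{s=1}^N\varphi_s(\psi_s(\theta))+P_1(\theta)-P_2(\theta)
\end{equation}
in the setting of \cite{CPS}, with the regularization weight absorbed into $P_1$ and $P_2$:

\smallskip\noindent
{\bf C1:} each $\varphi_s:\R\to\R$ is convex;\\
{\bf C2:} $\psi_s=g_s-h_s$, where $g_s=\max_{i\le k_{s;1}}\psi_{s;1,i}$ and $h_s=\max_{i\le k_{s;2}}\psi_{s;2,i}$;\\
{\bf C3:} $P_1:\R^m\to\R$ is convex, and $P_2=\max_{i\le k_0}\psi_{0,i}$.
\smallskip

The functions inside the maxima, called \emph{pieces}, are convex and continuously differentiable on $\R^m$. We write $K\triangleq\max_s k_{s;1}k_{s;2}$. Note that $k_0=1$ for convex regularizers and for the SCAD and minimax concave penalties. Throughout, $f$ is bounded below on $\Theta$. We fix scalars $c,\varepsilon>0$ and a point $\theta^0\in\Theta$, and put $\Delta\triangleq f(\theta^0)-\inf_\Theta f$.

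As in \cite{CPS}, we split a univariate convex function as $\varphi=\varphi^\uparrow+\varphi^\downarrow$, with convex parts that are nondecreasing and nonincreasing, respectively. If $\varphi$ has a minimizer $t_0$, we take
\[
\varphi^\uparrow(t)=\varphi(\max\{t,t_0\})-\varphi(t_0),\qquad
\varphi^\downarrow(t)=\varphi(\min\{t,t_0\}).
\]
Otherwise $\varphi$ is monotone, and one of the two parts is taken to be zero.

\medskip\noindent\underline{\bf Majorants.}
A piece is \emph{$\varepsilon$-active} at $\bar\theta$ if its value there is within $\varepsilon$ of the maximum to which it belongs. It is \emph{active} if it attains that maximum. Let $\A_s(\bar\theta)$ be the set of pairs $(i_1,i_2)$ of $\varepsilon$-active pieces of $g_s$ and $h_s$, and let $\A_0(\bar\theta)$ be the set of $\varepsilon$-active pieces of $P_2$. We call $j=(j_0,\ldots,j_N)\in\A(\bar\theta)\triangleq\prod_{s=0}^N\A_s(\bar\theta)$ a \emph{tuple}, and say that it is active if all its pieces are.

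Let $\ell_\bullet(\theta;\bar\theta)\triangleq\psi_\bullet(\bar\theta)+\nabla\psi_\bullet(\bar\theta)^T(\theta-\bar\theta)$ denote the linearization of a piece.\footnote{The arXiv version of \cite{CPS} takes the value of the maximum as the constant term. For an inactive piece, the piece's own value is needed to obtain a minorant. We read the algorithms of \cite{CPS} in this way.} For $j_s=(i_1,i_2)$, put
\[
U_{s,j_s}\triangleq g_s-\ell_{s;2,i_2},\qquad
D_{s,j_s}\triangleq\ell_{s;1,i_1}-h_s,\qquad
M_{s,j_s}\triangleq\varphi_s^\uparrow(U_{s,j_s})+\varphi_s^\downarrow(D_{s,j_s}).
\]
As functions of $\theta$, $U_{s,j_s}\ge\psi_s$ is convex and $D_{s,j_s}\le\psi_s$ is concave. Hence $M_{s,j_s}$ is a convex majorant of $\varphi_s\circ\psi_s$, and
\[
\M_j(\theta;\bar\theta)\triangleq\frac1N\sum_{s=1}^NM_{s,j_s}(\theta;\bar\theta)+P_1(\theta)-\ell_{0,j_0}(\theta;\bar\theta)
\]
is a convex majorant of $f$. It equals $f$ at $\bar\theta$ when $j$ is active. The subproblem of the tuple $j$ is
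\begin{equation}\label{eq:sub}
V_j(\bar\theta)\triangleq\min_{\theta\in\Theta}F_j(\theta;\bar\theta),\qquad
F_j(\theta;\bar\theta)\triangleq\M_j(\theta;\bar\theta)+\frac c2\|\theta-\bar\theta\|^2 .
\end{equation}
This is the proximal subproblem of \cite[Section 4.1]{CPS} before its slack variables are regularized. The regularized version appears in Section~\ref{sec:pa}.

\medskip\noindent\underline{\bf The stationarity gap.}
We measure stationarity by the decrease that one would certify by solving \emph{all} subproblems:
\[
G(\bar\theta)\triangleq f(\bar\theta)-\min_{j\in\A(\bar\theta)}V_j(\bar\theta)\ \ge\ 0 .
\]
This is a quantitative relative of the strong d-stationarity notions in \cite{LZS,QCLP}. The next lemma follows the limiting argument of \cite{CPS,PRA}.

\begin{lemma}\label{lm:gap}
If $\theta^\nu\to\bar\theta$ in $\Theta$ and $G(\theta^\nu)\to0$, then $\bar\theta$ is d-stationary, that is, $f'(\bar\theta;\theta-\bar\theta)\ge0$ for all $\theta\in\Theta$. If all pieces are affine, then $\bar\theta$ is a local minimizer of \eqref{eq:P}.
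\end{lemma}

\begin{proof}
Let $j$ be active at $\bar\theta$ and let $\theta\in\Theta$. For large $\nu$ we have $j\in\A(\theta^\nu)$, so $f(\theta^\nu)-G(\theta^\nu)\le F_j(\theta;\theta^\nu)$. In the limit, $F_j(\bar\theta;\bar\theta)=f(\bar\theta)\le F_j(\theta;\bar\theta)$. The proximal term has zero gradient at $\bar\theta$, so $\bar\theta$ also minimizes $\M_j(\cdot;\bar\theta)$ on $\Theta$.

Given $d\in\Theta-\bar\theta$, choose in each maximum an active piece with the largest derivative along $d$. For this tuple, $U_{s,j_s}$ and $D_{s,j_s}$ have the same value and the same derivative along $d$ at $\bar\theta$ as $\psi_s$. The same holds for $\ell_{0,j_0}$ and $P_2$. The chain rule gives $f'(\bar\theta;d)=\M_j(\cdot;\bar\theta)'(\bar\theta;d)\ge0$.

Finally, a tuple $j$ that is active at a point $\theta\in\Theta$ sufficiently near $\bar\theta$ is active at $\bar\theta$. For affine pieces this gives $f(\theta)=\M_j(\theta;\bar\theta)\ge f(\bar\theta)$.
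\end{proof}

The gap also has a direct meaning. Suppose that the pieces are affine with gradients of norm at most $B$. Any piece that is active within distance $\varepsilon/(2B)$ of $\bar\theta$ is then $\varepsilon$-active at $\bar\theta$. Therefore
$f(\bar\theta)\le f(\theta)+\frac c2\|\theta-\bar\theta\|^2+G(\bar\theta)$ for all $\theta\in\Theta$ within that distance.

\medskip\noindent\underline{\bf A growth condition.}
The sample-size-free bound uses one further condition.

\smallskip\noindent
{\bf C4:} there are $L,H\ge0$ such that, for all $s$, all $\theta,\bar\theta\in\Theta$ and all $i\in\A_s(\bar\theta)$,
\[
\dist\big(0,\partial M_{s,i}(\theta;\bar\theta)\big)^2\le L^2+H\,M_{s,i}(\theta;\bar\theta).
\]
If $H>0$, we also require that $\varphi_s\ge0$ for all $s$ and that $P_1\ge P_2$ on $\Theta$.
\smallskip

Condition C4 always holds with $H=0$ when $\Theta$ is compact. For general $\Theta$, suppose that the pieces of $g_s$ and $h_s$ have gradients of norm at most $B$ on $\Theta$. In piecewise affine regression with inputs $x^s$, one can take $B^2=1+\max_s\|x^s\|^2$. There are two main cases.

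$\bullet$ If the losses are $\Lambda$-Lipschitz, as are the hinge, quantile, Huber and logistic losses, then C4 holds with $L=4\Lambda B$ and $H=0$.

$\bullet$ If $\varphi_s(t)=\frac12(t-y_s)^2$, then $M_{s,i}=\frac12(\alpha^2+\beta^2)$, where $\alpha=(U_{s,i}-y_s)_+$ and $\beta=(y_s-D_{s,i})_+$. This function has a subgradient of norm at most $2B(\alpha+\beta)$. So C4 holds with $L=0$ and $H=16B^2$ for any nonnegative regularizer.

\section{A Detour: Two Facts about Convex Programs}

The first fact is the stability bound for regularized empirical minimization \cite{BE,SSSS}, in a mean-square form suited to conditions like C4 (cf.\ \cite{SST}). We include a proof of the version that we need.

\begin{lemma}\label{lm:stab}
Let $\mu_1,\ldots,\mu_n:\R^m\to\R$ be convex, and let $R:\R^m\to\R$ be $c$-strongly convex. Put $F=\frac1n\sum_s\mu_s+R$ and $\Gamma(\theta)=\frac1n\sum_s\dist(0,\partial\mu_s(\theta))^2$. Let $I=(s_1,\ldots,s_q)$ consist of independent uniform indices, and let $\theta_I$ minimize $F_I=\frac1q\sum_t\mu_{s_t}+R$ on $\Theta$. Then
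\[
\E F(\theta_I)-\min_\Theta F\ \le\ \frac{2}{cq}\,\E\,\Gamma(\theta_I).
\]
\end{lemma}

\begin{proof}
Obtain $I'$ from $I$ by replacing $s_1$ with an independent copy $s'$. Put $d=\|\theta_I-\theta_{I'}\|$ and
\[
X=\mu_{s_1}(\theta_{I'})-\mu_{s_1}(\theta_I)+\mu_{s'}(\theta_I)-\mu_{s'}(\theta_{I'}).
\]
Adding the inequalities $F_I(\theta_{I'})-F_I(\theta_I)\ge cd^2/2$ and $F_{I'}(\theta_I)-F_{I'}(\theta_{I'})\ge cd^2/2$ gives $X\ge cqd^2$. Let $v\in\partial\mu_{s_1}(\theta_{I'})$ and $v'\in\partial\mu_{s'}(\theta_I)$ have least norm. Convexity gives $X\le(\|v\|+\|v'\|)d$. Together, the two bounds yield $X\le2(\|v\|^2+\|v'\|^2)/(cq)$.

Since $s'$ is independent of $I$ and $s_1$ is independent of $I'$, we get $\E X\le4\E\Gamma(\theta_I)/(cq)$. The same independence and the symmetry of $\theta_I$ in $s_1,\ldots,s_q$ give $\E X=2\E[F(\theta_I)-F_I(\theta_I)]$. Finally, $\E F_I(\theta_I)\le\min_\Theta\E F_I=\min_\Theta F$.
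\end{proof}

The second fact concerns functions of the form
\begin{equation}\label{eq:sep}
F(x)=\sum_{i=1}^p\omega_i(\pi_i(x))\ \text{ if }x\in X,\qquad F(x)=+\infty\ \text{ otherwise}.
\end{equation}
Here $X$ is a nonempty polyhedron, each $\pi_i$ is a maximum of finitely many affine functions, and each $\omega_i:\R\to\R$ is convex and nondecreasing. A convex function of two variables can fail the KL inequality \cite{BDLM}. We show that a function \eqref{eq:sep} with a minimizer satisfies it globally, however irregular the $\omega_i$ are. The passage from distances between level sets to a KL inequality is in the spirit of \cite{BDLM,BNPS}.

We use Hoffman's bound \cite{Hof}: for every matrix $A$ there is $\kappa>0$ such that $\dist(z,\{z':Az'\le b\})\le\kappa\|(Az-b)_+\|_1$ for all $z$ and all $b$ for which the set is nonempty.

\begin{lemma}\label{lm:KL}
Let $F$ have the form \eqref{eq:sep}.\\
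{\rm(i)} If every $\omega_i$ has a minimizer, then so does $F$.\\
{\rm(ii)} If $F$ attains its minimum $F^*$, then there is a continuous, concave, increasing function $\chi:[0,\infty)\to[0,\infty)$ with $\chi(0)=0$ whose right derivative satisfies
\[
\chi'_+(F(x)-F^*)\,\|v\|\ge1\qquad\text{whenever }v\in\partial F(x)\text{ and }F(x)>F^*.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the polyhedron $\{(x,y):x\in X,\ y\ge\pi(x)\}$, and let $\Omega(y)=\sum_i\omega_i(y_i)$. For $x\in X$, we have $F(x)=\min\{\Omega(y):(x,y)\in Z\}$.

(i) We may discard the constant $\omega_i$. Each remaining one is constant on some half-line $(-\infty,y_i^0]$ and tends to $+\infty$ at $+\infty$. Replacing $y$ by $\max\{y,y^0\}$ preserves both membership in $Z$ and the value of $\Omega$. It therefore suffices to minimize $\Omega$ on the polyhedron $\{y\ge y^0:(x,y)\in Z\text{ for some }x\}$, where $\Omega$ is coercive.

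(ii) Let $(x^*,y^*)$ minimize $\Omega$ on $Z$. By optimality, there are $\lambda_i\in\partial\omega_i(y_i^*)$ such that $\beta_0(y)\triangleq\lambda^T(y-y^*)\ge0$ on $Z$. Put $\beta_i(t)\triangleq\omega_i(t)-\omega_i(y_i^*)-\lambda_i(t-y_i^*)\ge0$. Then
\begin{equation}\label{eq:split}
\Omega(y)-F^*=\beta_0(y)+\sum_{i=1}^p\beta_i(y_i).
\end{equation}
For $r\ge0$, the set $\{\beta_i\le r\}$ is a closed interval containing $y_i^*$. Denote its endpoints by $-b_i^-(r)$ and $b_i^+(r)$. If an endpoint is infinite for one $r$, then the convex function $\beta_i$ is bounded on a half-line issuing from $y_i^*$. It then vanishes there, so the endpoint is infinite for all $r$.

Every other $b_i^\pm$ is finite, nondecreasing and concave on $[0,\infty)$. It is continuous at $0$ because $\{\beta_i\le0\}=\bigcap_{r>0}\{\beta_i\le r\}$. Let $T(r)$ be $r$ plus the sum of these finite $b_i^\pm(r)$. The polyhedra
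\[
Z(r)\triangleq\{(x,y)\in Z:\ \beta_0(y)\le r,\ \ \beta_i(y_i)\le r\text{ for }i=1,\ldots,p\}
\]
all contain $(x^*,y^*)$, and they are described by a single constraint matrix.

Now let $v\in\partial F(x)$ and $r=F(x)-F^*>0$, and put $a=2(p+1)$. By \eqref{eq:split}, $(x,\pi(x))\in Z(r)$. Hoffman's bound and the concavity of $T$ give a point $(x',y')\in Z(r/a)$ with
\[
\|x-x'\|\le\kappa\,[T(r)-T(r/a)]\le\kappa\,r\,T'_+(r/a).
\]
By \eqref{eq:split} again, $F(x')\le F^*+r/2$. Hence $r/2\le F(x)-F(x')\le\|v\|\,\kappa\,r\,T'_+(r/a)$. The function $\chi(r)=2\kappa a\,[T(r/a)-T(0)]$ has the required properties.
\end{proof}

\section{The Pilot Majorization-Minimization Algorithm}

Call observation $s$ \emph{ambiguous} at $\theta$ if $|\A_s(\theta)|\ge2$, and let $S(\theta)$ be the set of ambiguous observations. In the pilot program, a few of them stand in for all the others. Its solution then determines which pieces are used in the full subproblem.

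\smallskip\noindent\rule{\textwidth}{1pt}

\noindent The pilot MM algorithm for solving \eqref{eq:P}.

\noindent\rule{\textwidth}{1pt}

\noindent{\bf Initialization.} Start from $\theta^0$ with $\nu=0$. All draws below are independent.

\smallskip\noindent{\bf Step 1.} Let $S=S(\theta^\nu)$ and $n=|S|$. Draw $j_0$ uniformly from $\A_0(\theta^\nu)$, and draw an integer $q\ge1$ with probability $1/(q(q+1))$. For $s\notin S$, let $j_s$ be the only element of $\A_s(\theta^\nu)$.

\smallskip\noindent{\bf Step 2.} If $q\ge n$, draw $j_s$ uniformly from $\A_s(\theta^\nu)$ for each $s\in S$. If $q<n$, draw $s_1,\ldots,s_q$ uniformly from $S$, draw a label $i_t$ uniformly from $\A_{s_t}(\theta^\nu)$ for each $t$, and compute
\[
\widehat\theta=\operatornamewithlimits{argmin}_{\theta\in\Theta}\Big\{\frac{n}{Nq}\sum_{t=1}^qM_{s_t,i_t}(\theta;\theta^\nu)+R(\theta)\Big\},
\]
where
\[
R(\theta)=\frac1N\sum_{s\notin S}M_{s,j_s}(\theta;\theta^\nu)+P_1(\theta)-\ell_{0,j_0}(\theta;\theta^\nu)+\frac c2\|\theta-\theta^\nu\|^2 .
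\]
In this second case, for each $s\in S$, let $j_s$ minimize $M_{s,i}(\widehat\theta;\theta^\nu)$ over $i\in\A_s(\theta^\nu)$, with ties broken by a fixed rule.

\smallskip\noindent{\bf Step 3.} Solve \eqref{eq:sub} for the tuple $j$ at $\theta^\nu$. If $V_j(\theta^\nu)<f(\theta^\nu)$, let $\theta^{\nu+1}$ be its solution. Otherwise let $\theta^{\nu+1}=\theta^\nu$. Increase $\nu$ by one and go to Step 1.

\noindent\rule{\textwidth}{1pt}\smallskip

We can now state the main result. The algorithm uses none of the quantities $L,H,\delta,\tau$ that appear in it.

\begin{proposition}\label{pr:main}
Suppose that {\rm C1--C3} hold and that $f$ is bounded below on $\Theta$. The pilot MM algorithm has the following properties.

\noindent{\rm(a)} For all $\nu$, $f(\theta^{\nu+1})+\frac c2\|\theta^{\nu+1}-\theta^\nu\|^2\le f(\theta^\nu)$.

\noindent{\rm(b)} Almost surely, $\sum_\nu G(\theta^\nu)<\infty$ and every accumulation point of $\{\theta^\nu\}$ is d-stationary.

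\noindent{\rm(c)} If {\rm C4} also holds, then for all $\delta>0$ and $\tau\in(0,1]$,
\begin{equation}\label{eq:count}
\E\,\#\big\{\nu:\ G(\theta^\nu)>\delta,\ |S(\theta^\nu)|\le\tau N\big\}\ \le\ 2k_0\,\bar q(\bar q+1)\,K^{\bar q}\,\frac\Delta\delta,
\end{equation}
where
\begin{equation}\label{eq:q}
\bar q\triangleq\min\left\{\lceil\tau N\rceil,\ 1+\left\lfloor\frac{4\tau^2L^2+6\tau Hf(\theta^0)}{c\,\delta}\right\rfloor\right\}.
\end{equation}
In particular, $\tau=1$ bounds the expected number of all iterations with $G(\theta^\nu)>\delta$, uniformly in $N$ and $m$.
\end{proposition}

\begin{proof}
(a) Since $\M_j$ majorizes $f$, Step 3 gives
\begin{equation}\label{eq:desc}
f(\theta^{\nu+1})+\frac c2\|\theta^{\nu+1}-\theta^\nu\|^2\le\min\{f(\theta^\nu),V_j(\theta^\nu)\}.
\end{equation}

(b) Let $\E_\nu$ denote expectation conditional on the history up to $\theta^\nu$. Write $G_\nu=G(\theta^\nu)$, fix a tuple $j^*$ with $V_{j^*}(\theta^\nu)=f(\theta^\nu)-G_\nu$, and put
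\[
p_q\triangleq\frac1{k_0\,q(q+1)K^q}.
\]
For any $q\ge n$, the algorithm draws this $q$ together with the tuple $j^*$ with probability at least $p_q$. By \eqref{eq:desc},
\begin{equation}\label{eq:full}
\E_\nu[f(\theta^\nu)-f(\theta^{\nu+1})]\ge p_qG_\nu\qquad\text{for every }q\ge\max\{n,1\}.
\end{equation}
Taking $q=N$ and summing over $\nu$ gives $\E\sum_\nu G_\nu\le\Delta/p_N$. Now apply Lemma~\ref{lm:gap}.

(c) We claim that
\begin{equation}\label{eq:claim}
\E_\nu[f(\theta^\nu)-f(\theta^{\nu+1})]\ge p_{\bar q}\,\delta/2\qquad\text{whenever }G_\nu>\delta\text{ and }n\le\tau N.
\end{equation}
The decreases of $f$ are nonnegative and sum to at most $\Delta$, so \eqref{eq:claim} implies \eqref{eq:count}.

If $\bar q\ge n$, the claim follows from \eqref{eq:full}. Suppose therefore that $\bar q<n$. Then $\bar q$ equals the second entry of the minimum in \eqref{eq:q}.

Apply Lemma~\ref{lm:stab} with $q=\bar q$, with $\mu_s=\frac nNM_{s,j_s^*}(\cdot;\theta^\nu)$ for $s\in S$, and with the function $R$ of Step 2 for $j_0=j_0^*$. The function $F$ of that lemma is then $F_{j^*}(\cdot;\theta^\nu)$. Put
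\[
e_I=F(\theta_I)-V_{j^*}(\theta^\nu),\qquad e=\E_I\,e_I .
\]
The number $e$ is finite because $I$ takes finitely many values. By C4,
\[
\Gamma(\theta_I)\le\frac{n^2}{N^2}L^2+\frac nN\,H\,\frac1N\sum_{s\in S}M_{s,j^*_s}(\theta_I;\theta^\nu)
\le\tau^2L^2+\tau H\,[f(\theta^0)+e_I].
\]
The second inequality is clear if $H=0$. If $H>0$, then all the $M_{s,j_s^*}$ and $P_1-\ell_{0,j_0^*}$ are nonnegative on $\Theta$, and the inequality follows from $F(\theta_I)\le f(\theta^0)+e_I$. Lemma~\ref{lm:stab} now gives
\[
c\,\bar q\,e\le2\tau^2L^2+2\tau Hf(\theta^0)+2\tau He .
\]
If $H>0$, we also have $\delta<G_\nu\le f(\theta^0)$. Thus $e>\delta/2$ would imply
\[
c\,\bar q\le\frac{4\tau^2L^2+4\tau Hf(\theta^0)}\delta+2\tau H\le\frac{4\tau^2L^2+6\tau Hf(\theta^0)}\delta,
\]
contrary to \eqref{eq:q}. Hence $e\le\delta/2$.

Condition on the algorithm drawing $q=\bar q$ and a given sample $I=(s_1,\ldots,s_{\bar q})$. With probability at least $1/(k_0K^{\bar q})$, we have $j_0=j_0^*$ and $i_t=j^*_{s_t}$ for all $t$. In that event $\widehat\theta=\theta_I$, and the choice of $j$ in Step 2 yields
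\[
V_j(\theta^\nu)\le F_j(\theta_I;\theta^\nu)\le F_{j^*}(\theta_I;\theta^\nu)=f(\theta^\nu)-G_\nu+e_I .
\]
By \eqref{eq:desc}, the objective then decreases by at least $(G_\nu-e_I)_+$, and it never increases. The expected decrease is therefore at least
$p_{\bar q}\,\E_I(G_\nu-e_I)_+\ge p_{\bar q}(G_\nu-e)\ge p_{\bar q}\,\delta/2$.
This proves \eqref{eq:claim}.
\end{proof}

We note two consequences. First, let $H=0$ and $4\tau^2L^2<c\delta$. Then $\bar q=1$, and the bound \eqref{eq:count} becomes the polynomial $4k_0K\Delta/\delta$. At the same iterates, the exhaustive algorithm may face $K^{\lfloor\tau N\rfloor}$ tuples.

Second, the method can be derandomized for a given $\delta$. Take $\tau=1$, try every $j_0$ and every labelled sample of size $\bar q$ (or every tuple, if $n\le\bar q$), and keep the best result. Some sample has $e_I\le e$, so the objective decreases by at least $\delta/2$ whenever $G>\delta$. Each such iteration solves at most $2k_0(NK)^{\bar q}$ convex programs, a number polynomial in $N$.

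The next example shows that the exponential dependence on $N$ in the earlier algorithms actually occurs.

\begin{example}\label{ex}\rm
Let $N\ge2$, $\Theta=\R$, $\varphi_s(t)=t$ and $\psi_s(\theta)=-\max\{\theta,-\theta\}$. Let $P_1(\theta)=(|\theta|+\theta^2)/2$, $P_2=0$, $c=1$ and $\theta^0=0$. A tuple is a vector of $N$ signs. If their mean is $\sigma$, then $F_j(\theta;0)=|\theta|/2-\sigma\theta+\theta^2$. Thus $G(0)=1/16$, and a tuple moves the iterate only if $|\sigma|>1/2$.

The exhaustive algorithm solves $2^N$ subproblems in its first iteration. By Hoeffding's inequality, uniform sampling of tuples needs at least $e^{N/8}/2$ expected iterations to leave the origin. The pilot algorithm leaves it as soon as it draws $q=1$, hence within two expected iterations.
\end{example}

\subsection{A special case where the model is piecewise affine}\label{sec:pa}

We turn to the convergence of the whole sequence. The losses remain arbitrary convex functions, and C4 is replaced by the following structural condition.

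\smallskip\noindent
{\bf C5:} $\Theta$ is a polyhedron and all pieces are affine. Moreover, $P_1(\theta)=P_0(\theta)+\sum_l\rho_l(a_l^T\theta)$, where $P_0$ is a maximum of finitely many affine functions and the finitely many $\rho_l:\R\to\R$ are convex.
\smallskip

This covers piecewise affine regression with no penalty, or with a ridge, lasso, total variation or capped $\ell_1$ penalty. It does not cover the SCAD penalty.

The result also applies to the three algorithms of \cite{CPS}, which we recall for $N$ summands. They iterate on $z=(\theta,r,t)$, starting from $r_s^0=t_s^0=\psi_s(\theta^0)$. Define
\[
\widetilde\M_j(z)\triangleq\frac1N\sum_{s=1}^N[\varphi_s^\uparrow(r_s)+\varphi_s^\downarrow(t_s)]+P_1(\theta)-\ell_{0,j_0}(\theta)
\]
on the set where $\theta\in\Theta$, $r_s\ge U_{s,j_s}(\theta)$ and $t_s\le D_{s,j_s}(\theta)$ for all $s$, and let $\widetilde\M_j=+\infty$ elsewhere. We omit the point of linearization, which is immaterial under C5. Let $\Phi(z)$ be the displayed expression with $P_2$ in place of $\ell_{0,j_0}$.

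The subproblem of \cite{CPS} minimizes $\widetilde\M_j(z)+\frac c2\|z-z^\nu\|^2$. The first algorithm uses the best $\varepsilon$-active tuple, and the second uses any active tuple. The third uses a random $\varepsilon$-active tuple and moves only if the optimal value is below $\Phi(z^\nu)$.

All three maintain $t_s^\nu\le\psi_s(\theta^\nu)\le r_s^\nu$. Hence $\Phi(z^\nu)\ge f(\theta^\nu)$, and $\widetilde\M_j(z^\nu)=\Phi(z^\nu)$ for every active $j$. In each algorithm, therefore, a step that moves the iterate has optimal value at most $\Phi(z^\nu)$.

\begin{proposition}\label{pr:seq}
Suppose that {\rm C1--C3} and {\rm C5} hold and that $f$ is bounded below on $\Theta$. Let $\{x^\nu\}$ be any realization of the sequence $\{\theta^\nu\}$ of the pilot MM algorithm, or of the sequence $\{z^\nu\}$ of one of the three algorithms of {\rm\cite{CPS}}.

\noindent{\rm(a)} If every $\varphi_s$ and every $\rho_l$ has a minimizer, and $P_0-P_2$ is bounded below on $\Theta$, then $\sum_\nu\|x^{\nu+1}-x^\nu\|<\infty$. In particular, $\{x^\nu\}$ converges.

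\noindent{\rm(b)} Without these conditions, either $\sum_\nu\|x^{\nu+1}-x^\nu\|<\infty$ or $\|x^\nu\|\to\infty$.

\noindent{\rm(c)} Almost surely, the limit of the pilot MM algorithm, when it exists, is a local minimizer of \eqref{eq:P}.
\end{proposition}

\begin{proof}
For the pilot algorithm, let $E_j$ equal $\M_j$ on $\Theta$ and $+\infty$ elsewhere, and put $\Phi=f$. For the other algorithms, let $E_j=\widetilde\M_j$. Under C5 these are finitely many fixed functions. Each has the form \eqref{eq:sep}: split every $\rho_l$ into its monotone parts, and write a nonincreasing function of $D$ as a nondecreasing function of $-D$.

Delete the steps with $x^{\nu+1}=x^\nu$. We may assume that infinitely many steps remain. Let $j^\nu$ be the tuple used at step $\nu$, and put $d_\nu=\|x^{\nu+1}-x^\nu\|>0$ and $u_\nu=E_{j^\nu}(x^{\nu+1})$. Then
\begin{equation}\label{eq:two}
c(x^\nu-x^{\nu+1})\in\partial E_{j^\nu}(x^{\nu+1}),\qquad
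u_{\nu+1}+\frac c2d_{\nu+1}^2\le\Phi(x^{\nu+1})\le u_\nu .
\end{equation}
Since $\Phi(x^\nu)\ge\inf_\Theta f$, the $u_\nu$ decrease strictly to a finite limit $u_\infty$, and $d_\nu\to0$. Put $e_\nu=u_\nu-u_\infty>0$.

Let $\mathcal J$ be the set of tuples $j$ for which $E_j$ attains its minimum and this minimum equals $u_\infty$. Let $\chi$ be the sum over $j\in\mathcal J$ of the functions $\chi_j$ from Lemma~\ref{lm:KL}(ii). If $j^\nu\in\mathcal J$, then $\chi'_+(e_\nu)\,c\,d_\nu\ge1$. As in \cite{AB}, concavity and \eqref{eq:two} then give
\begin{equation}\label{eq:len}
\chi(e_\nu)-\chi(e_{\nu+1})\ge\frac{e_\nu-e_{\nu+1}}{c\,d_\nu}\ge\frac{d_{\nu+1}^2}{2d_\nu}\ge d_{\nu+1}-\frac{d_\nu}2 .
\end{equation}
Summing \eqref{eq:len}, we obtain
\begin{equation}\label{eq:sum}
\sum_{\nu=k+1}^{l+1}d_\nu\le d_k+2\chi(e_k)\qquad\text{whenever }j^k,\ldots,j^l\in\mathcal J .
\end{equation}

(a) The monotone parts of $\varphi_s$ and $\rho_l$ have minimizers. If $b$ is a lower bound of $P_0-P_2$ on $\Theta$, then $P_0-\ell_{0,j_0}=\max\{P_0-\ell_{0,j_0},b\}$ on $\Theta$. So Lemma~\ref{lm:KL}(i) applies, and every $E_j$ attains its minimum $E_j^*$.

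Let $j$ be a tuple that is used infinitely often. Then $E_j^*\le u_\infty$. If this inequality were strict, then at every step that uses $j$ we would have
\[
1\le c\,d_\nu\,(\chi_j)'_+(u_\nu-E_j^*)\le c\,d_\nu\,(\chi_j)'_+(u_\infty-E_j^*).
\]
The last derivative is finite and $d_\nu\to0$, which is a contradiction. Hence $j^\nu\in\mathcal J$ for all large $\nu$, and \eqref{eq:sum} proves (a).

(b) Suppose that $\{x^\nu\}$ has an accumulation point $\bar x$. We claim that there are $\varrho>0$ and $\nu_0$ such that $j^\nu\in\mathcal J$ whenever $\nu\ge\nu_0$ and $\|x^{\nu+1}-\bar x\|<\varrho$. Otherwise, some $j\notin\mathcal J$ is used along a subsequence with $x^{\nu+1}\to\bar x$. The function $E_j$ is continuous on its closed domain, so \eqref{eq:two} gives $E_j(\bar x)=u_\infty$ and $0\in\partial E_j(\bar x)$. This means that $j\in\mathcal J$, a contradiction.

Choose $k\ge\nu_0$ with $\|x^{k+1}-\bar x\|+d_k+2\chi(e_k)<\varrho$. If $x^{k+1},\ldots,x^{l+1}$ lie in the open ball of radius $\varrho$ about $\bar x$, then \eqref{eq:sum} shows that $x^{l+2}$ does too. By induction, \eqref{eq:sum} holds for all $l\ge k$.

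(c) This follows from Proposition~\ref{pr:main}(b) and Lemma~\ref{lm:gap}.
\end{proof}

The attainment condition in (a) cannot simply be dropped. For $f(\theta)=e^\theta$ on $\R$, the iterates tend to $-\infty$.

\section{A Lower Bound on the Number of Subproblems}

We now ask whether any method can improve the exponent \eqref{eq:q}. Consider algorithms that know all the data of \eqref{eq:P} except a strongly convex regularizer $P_1$, which they access by solving convex programs. A \emph{query} is an arbitrary closed proper convex function $Q$. The answer consists of the minimizer $\theta$ of $P_1+Q$, the value $P_1(\theta)$, and the least-norm element of $\partial P_1(\theta)\cap(-\partial Q(\theta))$.

Each subproblem \eqref{eq:sub} and each pilot program is one query. So is an evaluation of $P_1$ and a subgradient at a point. Queries may be adaptive and random, and computation between them is free. The proof hides a small cap of a ball, a device familiar from lower bounds for convex bodies given by oracles; see, e.g., \cite{BGK}.

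\begin{proposition}\label{pr:lower}
Let $K\ge2$ and $N\ge1$ be integers, and let $\tau\in(0,1]$ with $\tau N$ an integer. Let $L,c,\varepsilon>0$ and $0<\delta\le\tau\varepsilon/4000$. Suppose that
\[
n\triangleq\min\left\{\tau N,\ \left\lfloor\frac{\tau^2L^2}{10^6\,c\,\delta}\right\rfloor\right\}\ge1 .
\]
There is a family of programs \eqref{eq:P}, differing only in $P_1$, with the following properties.

\noindent{\rm(a)} Each program satisfies {\rm C1--C4} with the given $N,K,L$, and with $H=0$ and $k_0=1$. Moreover, $|S(\theta)|\le\tau N$ for all $\theta$, and $\Delta\le\tau^2L^2/(8cn)$ for $\theta^0=0$.

\noindent{\rm(b)} For every randomized algorithm that makes at most $T$ queries, there is a program in the family on which, with probability at least $1-(T+1)K^{-n/2}$, the output $\theta$ is not d-stationary and satisfies $G(\theta)>\delta$.
\end{proposition}

\begin{proof}
(a) Let $\Theta=\R^{n\times K}$, with the Euclidean norm and inner product, and let $\varphi_s(t)=t$, $g_s=0$ and $P_2=0$. Form $n$ disjoint groups of $\lfloor\tau N/n\rfloor$ observations each. For $s$ in group $b$, put
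\[
h_s(\theta)=\max_{1\le i\le K}\lambda\theta_{b,i},\qquad\text{where }\lambda=\frac{\tau NL}{2n\lfloor\tau N/n\rfloor}\le L .
\]
For the remaining observations, put $h_s=0$.

For $u\in\{1,\ldots,K\}^n$, let $e_u$ be the unit vector with entries $n^{-1/2}$ in the positions $(b,u_b)$ and zeros elsewhere. With $a=\tau L/(2\sqrt n)$, we have
\[
\frac1N\sum_sh_s(\theta)=a\max_u\langle e_u,\theta\rangle\le a\|\theta\|.
\]
Put $\eta=1/100$ and $\gamma=(1-\eta)/(1+\eta)$, and define
\begin{gather*}
W=\{w:\|w\|\le(1+\eta)a\},\qquad W_u=\{w\in W:\langle w,e_u\rangle\le(1-\eta)a\},\\
C_u=\{x:\langle x,e_u\rangle>\gamma\|x\|\}.
\end{gather*}
Note that $W\setminus C_u\subseteq W_u$. The program indexed by $u$ has $P_1=\sigma_{W_u}+\frac c2\|\cdot\|^2$, where $\sigma$ denotes the support function.

Each $M_{s,i}$ is linear with gradient of norm at most $L$, and only the observations in the groups can be ambiguous. Since $0\in W_u$, we have $f(\theta)\ge\frac c2\|\theta\|^2-a\|\theta\|\ge-a^2/(2c)$, while $f(0)=0$. This proves (a).

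(b) We proceed in three steps.

\emph{Every $\theta\notin C_u$ is a failing output for program $u$.} If $\theta\ne0$, then $(1+\eta)a\theta/\|\theta\|\in W\setminus C_u$. Hence $\sigma_{W_u}(\theta)=(1+\eta)a\|\theta\|$, and
\begin{equation}\label{eq:cone}
f(\theta)\ge\eta a\|\theta\|+\frac c2\|\theta\|^2 .
\end{equation}
This inequality also holds at $\theta=0$. The function $f-\frac c2\|\cdot\|^2$ is positively homogeneous, so \eqref{eq:cone} gives $f'(\theta;-\theta)<0$ if $\theta\ne0$. At the origin, $f'(0;e_u)\le(1-\eta)a-a<0$. Thus $\theta$ is not d-stationary.

Suppose that $G(\theta)\le\delta$. Every tuple has $F_j(0;\theta)=\frac c2\|\theta\|^2$, so \eqref{eq:cone} yields $\|\theta\|\le\delta/(\eta a)$. If piece $u_b$ is not $\varepsilon$-active at $\theta$ in group $b$, then row $b$ of $\theta$ has squared norm greater than $\varepsilon^2/(2L^2)$. The number of such groups is therefore at most
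\[
\frac{2L^2\delta^2}{\eta^2a^2\varepsilon^2}=\frac{8n\delta^2}{\eta^2\tau^2\varepsilon^2}\le\frac{n}{200}=\frac{\eta n}2 .
\]
Let $j\in\A(\theta)$ use an active piece in these groups and piece $u_b$ in every other group $b$. For $t\ge0$,
\[
F_j(te_u;\theta)\le(1-\eta)at-\Big(1-\frac\eta2\Big)at+\frac c2t^2+\frac c2(t+\|\theta\|)^2 .
\]
Subtracting this from \eqref{eq:cone} and taking $t=\eta a/(4c)$, we find
\[
G(\theta)\ge(\eta a-ct)\|\theta\|+\frac{\eta at}2-ct^2\ge\frac{\eta^2a^2}{16c}=\frac{\tau^2L^2}{640000\,cn}>\delta .
\]
This contradiction shows that $G(\theta)>\delta$.

\emph{A fixed vector lies in at most $K^{n/2}$ of the $K^n$ cones $C_u$.} If $x\in C_u\cap C_{u'}$, then $\|e_u+e_{u'}\|>2\gamma$. The fraction of positions in which $u$ and $u'$ differ is then
\[
1-\langle e_u,e_{u'}\rangle<2(1-\gamma^2)<8\eta=0.08 .
\]
So all $u$ with $x\in C_u$ lie in one Hamming ball of radius $0.08n$. The binary entropy of $0.08$ is less than $0.41$, so this ball has at most $2^{0.41n}K^{0.08n}\le K^{n/2}$ elements.

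\emph{Few queries rarely find the cone.} Fix the random choices of the algorithm, and run it with the reference regularizer $\sigma_W+\frac c2\|\cdot\|^2$. Let $\theta_{\rm out}$ be its output. For query $t$, let $\theta_t$ be the minimizer, and write the returned subgradient as $w_t+c\theta_t$. Then $w_t\in W$ and $\langle w_t,\theta_t\rangle=\sigma_W(\theta_t)$.

If $w_t\notin C_u$, then $w_t\in W_u\subseteq W$. Consequently,
\[
\sigma_{W_u}(\theta_t)=\sigma_W(\theta_t),\qquad w_t\in\partial\sigma_{W_u}(\theta_t)\subseteq\partial\sigma_W(\theta_t).
\]
Program $u$ therefore answers this query with the same minimizer, the same value and the same least-norm subgradient. It follows that if $C_u$ contains neither $\theta_{\rm out}$ nor any $w_t$, then the run on program $u$ coincides with the reference run, and its output fails.

By the second step, this happens for all but a fraction $(T+1)K^{-n/2}$ of the indices $u$. Averaging over the random choices of the algorithm shows that some $u$ satisfies (b).
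\end{proof}

Thus success with probability $1/2$ requires at least $K^{n/2}/2-1$ convex programs. Conversely, consider any program satisfying C1--C4 with $|S(\theta)|\le\tau N$ throughout. Run the pilot algorithm for twice as many iterations as the right side of \eqref{eq:count}, rounded up, and return a uniformly chosen iterate. It satisfies $G\le\delta$ with probability at least $1/2$.

For $H=0$, $k_0=1$ and the parameter range of Proposition~\ref{pr:lower}, the optimal number of convex subproblems is therefore
\[
K^{\,\Theta(\min\{\tau N,\ \tau^2L^2/(c\delta)\})},
\]
up to the factor $\Delta/\delta$. On the hard family, this factor is bounded by an absolute constant whenever $n<\tau N$. We do not claim that the constant in the exponent or the dependence on $\Delta$ is optimal, and the lower bound leaves open the regime in which $\tau\varepsilon$ is small compared with $\delta$.

\begin{thebibliography}{99}
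\bibitem{AKK} S. Arora, D. Karger and M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, \emph{J. Comput. System Sci.} 58 (1999).
\bibitem{AB} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009).
\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity, \emph{Trans. Amer. Math. Soc.} 362 (2010).
\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet and B. Suter, From error bounds to the complexity of first-order descent methods for convex functions, \emph{Math. Program.} 165 (2017).
\bibitem{BE} O. Bousquet and A. Elisseeff, Stability and generalization, \emph{J. Mach. Learn. Res.} 2 (2002).
\bibitem{BGK} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and M. Simonovits, Deterministic and randomized polynomial-time approximation of radii, \emph{Mathematika} 48 (2001).
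\bibitem{CPS} Y. Cui, J.-S. Pang and B. Sen, Composite difference-max programs for modern statistical estimation problems, \emph{SIAM J. Optim.} 28 (2018); arXiv:1803.00205.
\bibitem{DaoTam} M. N. Dao and M. K. Tam, Union averaged operators with applications to proximal algorithms for min-convex functions, \emph{J. Optim. Theory Appl.} 181 (2019).
\bibitem{DT} H. Dong and M. Tao, On the linear convergence to weak/standard d-stationary points of DCA-based algorithms for structured nonsmooth DC programming, \emph{J. Optim. Theory Appl.} 189 (2021).
\bibitem{FY} Z. Feng and Y. Yuan, A perturbed DCA for computing d-stationary points of nonsmooth DC programs, arXiv:2601.02084 (2026).
\bibitem{GKMR} S. Goel, A. Klivans, P. Manurangsi and D. Reichman, Tight hardness results for training depth-2 ReLU networks, \emph{Proc. ITCS} (2021).
\bibitem{GH} D. Greenstein and N. Hallak, Achieving directional-stationarity from a single random direction step, arXiv:2605.22045 (2026).
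\bibitem{Hof} A. J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952).
\bibitem{IKI} M. Inaba, N. Katoh and H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering, \emph{Proc. Symp. Comput. Geom.} (1994).
\bibitem{LHP} H. A. Le Thi, V. N. Huynh and T. Pham Dinh, Finding directional stationary points of DC programs, arXiv:2605.15838 (2026).
\bibitem{LZS} Z. Lu, Z. Zhou and Z. Sun, Enhanced proximal DC algorithms with extrapolation for a class of structured nonsmooth DC minimization, \emph{Math. Program.} 176 (2019).
\bibitem{Niu} Y.-S. Niu, RA-DCA: a randomized active-set DCA for directional stationarity in max-structured DC programs, arXiv:2605.23550 (2026).
\bibitem{PP} J.-S. Pang and Y. Peng, Quasi-difference-convexity: modernization of quasi-differentiable optimization, arXiv:2507.12413 (2025).
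\bibitem{PRA} J.-S. Pang, M. Razaviyayn and A. Alvarado, Computing B-stationary points of nonsmooth DC programs, \emph{Math. Oper. Res.} 42 (2017).
\bibitem{QCLP} Z. Qi, Y. Cui, Y. Liu and J.-S. Pang, Asymptotic properties of stationary solutions of coupled nonconvex nonsmooth empirical risk minimization, \emph{Math. Oper. Res.} 47 (2022).
\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, Learnability, stability and uniform convergence, \emph{J. Mach. Learn. Res.} 11 (2010).
\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari, Smoothness, low noise and fast rates, \emph{Adv. Neural Inf. Process. Syst.} 23 (2010).
\end{thebibliography}

\end{document}
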